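# Guaranteed frequentist coverage for linear fits that combine simulated and analytic covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrections applied to posteriors when a covariance matrix is estimated from simulations were derived for one such matrix, flat parameter priors, and more simulations than data points. Real analyses stack several data sets, add analytic covariance terms and impose priors. We prove a finite-sample coverage theorem for all of these cases, assuming Gaussian data, a linear model and independent Wishart covariance estimates. Gaussian priors are treated as additional measurements. The correction for a term with $n$ degrees of freedom is $(1-d/n)^{-2}$, where $d$ is an effective number of data points computed from the fit. We add to $d$ an explicit offset that depends only on the highest significance level and contour dimension to be quoted. Marginal credible intervals and ellipsoids of the corrected Gaussian posterior then have at least their nominal coverage, within those limits. This holds for every true covariance and any number of data sets, data points and parameters. A converse shows that the coverage is asymptotically exact when the analytic term is correct, every $n-d$ is large, and the scale factors fixed before the fit approach the corrections. Because $d$ can be far smaller than the length of the data vector, the guarantee extends to fits with fewer simulations than data points, including fits regularised with an incorrect theoretical covariance.

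**Key words:** methods: statistical – methods: data analysis – cosmology: observations

## 1 Introduction

A covariance matrix estimated from simulations is used twice in a fit: it sets the weights given to the data, and it sets the quoted errors. The weights favour directions in which the simulations happened to scatter too little, so the quoted errors are too small. Credible regions then contain the truth less often than their posterior probability suggests.

For a single estimated matrix this is well understood. Hartlap, Simon & Schneider (2007) discussed the bias of its inverse, and Dodelson & Schneider (2013) calculated the extra scatter of the best fit. Percival et al. (2014) converted these effects into a correction to the errors, while Sellentin & Heavens (2016) marginalised over the unknown covariance. Percival et al. (2022, hereafter P22) joined the two approaches by matching the average posterior covariance to the scatter of the best fit, using a second-order expansion. They gave both a $t$-distribution posterior and a rescaled Gaussian one. An exact frequentist solution is also available for this case (Rao 1967).

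Many analyses fall outside that setting. Likelihoods built from different sets of mocks are multiplied together. Some parameters are constrained mainly by priors, so it is unclear whether to count them. A simulated matrix may be added to an analytic one, or regularised so that it can be inverted. Heavens, Whiteway & Sellentin (2026) treat the sum of a simulated and an analytic term, building on the P22 likelihood, and test the coverage numerically. Hall & Taylor (2019) and Mattera (2026) construct likelihoods with shrinkage. We know of no coverage guarantee for these methods.

In statistics, the simplest combined fit is the weighted mean with estimated weights (Meier 1953; Graybill & Deal 1959). General fits are usually treated by expansions (Kenward & Roger 1997). Finite-sample results exist for special cases, such as a common mean (Fairweather 1972) and a linear combination of separate means (Taraldsen 2026). Valid regions can also be constructed by holding back simulations, or by inverting conditional tests (e.g. Hoff 2021), but these are not the posterior contours of the full fit.

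In this paper we prove a guarantee for the Gaussian posterior in any linear fit with the following structure. The data ${\boldsymbol x}_0$, of dimension $n_d$, are Gaussian with mean $E{\boldsymbol\theta}$ and covariance $\Sigma$. The matrix $E$ has $n_\theta$ linearly independent columns. We suppose that
$$
\Sigma\preceq C_0+\sum_{j=1}^J\Sigma_j ,\tag{1}
$$
where $A\preceq A'$ means that $A'-A$ is positive semi-definite. The matrix $C_0\succeq0$ is known. The matrices $\Sigma_j\succeq0$ are unknown and may be singular. For each we have the sample covariance $S_j$ of $n_j+1$ Gaussian simulations, so $n_jS_j$ is Wishart with $n_j$ degrees of freedom and scale matrix $\Sigma_j$. The $S_j$ are independent of each other and of the data. A repeated trial redraws both the data and the simulations, and $\langle\cdot\rangle$ denotes expectation.

We find that the correction for term $j$ is governed by one computable number $d_j$, through the factor $(1-d_j/n_j)^{-2}$. A factor of this form appears in generalised cross-validation (Craven & Wahba 1979; Golub, Heath & Wahba 1979), where it is known to estimate prediction error consistently in high dimensions (e.g. Patil et al. 2021). Our proof also uses the leave-one-out identities familiar from that subject. What is new is a coverage inequality with no remainder term. It holds for marginal intervals and joint contours from one posterior, with any number of independently simulated terms, up to a significance level and contour dimension chosen in advance.

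Section 2 defines the posterior and the numbers $d_j$. Section 3 compares the quoted and actual errors, one simulated term at a time, and Section 4 proves the coverage theorem and its converse. Section 5 applies these to combined data sets and to fits with few simulations, and Section 6 treats non-linear models. We summarise the method in Section 7 and conclude in Section 8.

## 2 The posterior for a combined fit

Fix scale factors $s_j>0$ independently of the data and the $S_j$, and use a Gaussian likelihood with covariance
$$
C=C_0+\sum_j s_jS_j .\tag{2}
$$
We assume that $C$ is invertible with probability one. Independent data sets correspond to terms supported on different diagonal blocks. A Gaussian prior corresponds to extra rows of ${\boldsymbol x}_0$ and $E$, with its covariance placed in $C_0$. For coverage, the centre of such a prior is therefore treated as a measurement that scatters about the truth.

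With an otherwise flat prior, the posterior has mean $\hat{\boldsymbol\theta}=F^{-1}E^TC^{-1}{\boldsymbol x}_0$ and covariance $F^{-1}$, where $F=E^TC^{-1}E$. Let ${\boldsymbol\psi}=M{\boldsymbol\theta}$ be any $\ell$ fixed, linearly independent combinations of the parameters. Their marginal posterior has mean $\hat{\boldsymbol\psi}=w^T{\boldsymbol x}_0$ and covariance $G$, where
$$
w=C^{-1}EF^{-1}M^T,\qquad G=w^TCw=MF^{-1}M^T .\tag{3}
$$
Its credible regions are bounded by contours of
$$
\Delta\chi^2=({\boldsymbol\psi}-\hat{\boldsymbol\psi})^TG^{-1}({\boldsymbol\psi}-\hat{\boldsymbol\psi}).
$$

Let the columns of $K$ be a basis for the null space of $E^T$, and put
$$
P=C^{-1}-C^{-1}EF^{-1}E^TC^{-1}=K(K^TCK)^{-1}K^T .\tag{4}
$$
We define the effective number of data points for term $j$ as
$$
d_j=s_j\,{\rm Tr}(PS_j).\tag{5}
$$
Since $0\preceq P\preceq C^{-1}$ and ${\rm Tr}(PC)=n_d-n_\theta$, we have
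$$
0\le d_j\le{\rm rank}\,\Sigma_j,\qquad \sum_jd_j=n_d-n_\theta-{\rm Tr}(PC_0).\tag{6}
$$

Choose integers $k\ge3$ and $0\le L\le k$. These will allow contours with $\Delta\chi^2\le2k-2$ in $\ell\le2L+3$ dimensions, and we assume this bound on $\ell$ from now on. Define
$$
q=6(k+L),\qquad \nu_j=\max(n_j-d_j-q,\,0),\qquad \lambda_j=\frac{n_j^2}{s_j\nu_j^2},\tag{7}
$$
with $\lambda_j=\infty$ if $\nu_j=0$. Thus $\lambda_j$ is the ratio of the correction required to the one applied. Finally, let
$$
\Lambda_+=\max(1,\lambda_1,\dots,\lambda_J),\qquad \Lambda_-=\min(1,\lambda_1,\dots,\lambda_J).\tag{8}
$$
Neither depends on $M$, so the same correction serves for all marginal posteriors.

## 3 Model parameter errors from the posterior and from repeated trials

### 3.1 Conditioning on the simulations

Given the $S_j$, the vector $G^{-1/2}(\hat{\boldsymbol\psi}-{\boldsymbol\psi})$ is Gaussian with zero mean and covariance $R=G^{-1/2}w^T\Sigma wG^{-1/2}$. At the true parameters, therefore,
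$$
\Delta\chi^2\ \overset{d}{=}\ \chi^2_\ell\;\omega^TR\,\omega .\tag{9}
$$
Here $\omega$ is uniform on the unit sphere of $\mathbb R^\ell$, and $\chi^2_\ell$, $\omega$ and $R$ are independent.

For $a\in\mathbb R^\ell$, the quoted and actual variances contributed by each term are
$$
p_j(a)=s_ja^Tw^TS_jwa,\qquad r_j(a)=a^Tw^T\Sigma_jwa ,
$$
and we set $p_0(a)=a^Tw^TC_0wa$. When no argument is shown, $a=G^{-1/2}\omega$. Then
$$
p_0+\sum_jp_j=1,\qquad \omega^TR\,\omega\le p_0+\sum_jr_j ,\tag{10}
$$
with equality in the second relation if there is equality in Eq. 1. We need to compare $r_j/\lambda_j$ with $p_j$, although both depend on every set of simulations through $w$.

### 3.2 Adding one simulation

Fix $j$, condition on the other sample covariances, and drop the subscript from $n,s,d,\nu$. Let $X$ have $n+1$ independent Gaussian rows with zero mean and covariance $s\Sigma_j/n$. Let $u$ be an independent uniform unit vector in $\mathbb R^{n+1}$. By rotational invariance we may take
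$$
sS_j=X^T(I-uu^T)X,\qquad \xi=X^Tu .
$$
The vector $\xi$ acts as one extra simulation, independent of $S_j$. Define
$$
\rho(a)=\frac{\nu^2}{n}(\xi^Twa)^2 .\tag{11}
$$
Given $S_j$, this is distributed as $Z^2r_j(a)/\lambda_j$, where $Z$ is a standard Gaussian variable.

The matrix $C_+=C+\xi\xi^T$ depends on $X$ but not on $u$. Let $w_+,G_+,P_+$ be the quantities of Section 2 calculated from $C_+$. An invertible linear change of ${\boldsymbol\psi}$ only multiplies $wG^{-1/2}$ on the right by an orthogonal matrix, which leaves averages over $\omega$ unchanged. For each $X$ we may therefore assume $G_+=I$. Put
$$
B=I-XP_+X^T,\quad Y=Xw_+,\quad m={\rm Tr}\,B,\quad \beta=u^TBu,\quad \zeta=Y^Tu .
$$
The first three are independent of $u$.

**Lemma 1.** *With probability one, $YY^T\preceq B\preceq I$, $\beta>0$, and*
$$
\xi^Tw=\frac{\zeta^T}{\beta},\qquad G=I-\frac{\zeta\zeta^T}{\beta},\qquad p_j(a)=\Big|Ya-Bu\,\frac{\zeta^Ta}{\beta}\Big|^2,\tag{12}
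$$
$$
m-1\le n-d\le m .\tag{13}
$$

*Proof.* The matrix $C_+^{1/2}P_+C_+^{1/2}$ is an orthogonal projection, and it annihilates the orthonormal columns of $C_+^{1/2}w_+$. Hence $P_++w_+w_+^T\preceq C_+^{-1}$. Also $XC_+^{-1}X^T\preceq I$, because $X^TX\preceq C_+$. Together these give the bounds on $B$. As $C$ is positive definite, $\beta\ge1-\xi^TC_+^{-1}\xi>0$.

The matrix $w$ is determined by two conditions: $E^Tw=M^T$, and the columns of $Cw$ lie in the range of $E$. Substitution shows that
$$
w=w_++P_+\xi\zeta^T/\beta
$$
satisfies both, and gives $\xi^Tw=\zeta^T/\beta$. It follows that $G=w_+^TCw=I-\zeta\zeta^T/\beta$ and $(I-uu^T)Xw=Y-Bu\zeta^T/\beta$. This proves Eq. 12.

The Sherman–Morrison formula applied to Eq. 4 gives $P=P_++P_+\xi\xi^TP_+/\beta$, so
$$
d={\rm Tr}\big[(I-uu^T)XPX^T\big]=n-m+|Bu|^2/\beta .
$$
Since $B^2\preceq B$, the last term lies in $[0,1]$. ∎

### 3.3 An upper bound for each simulated term

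Put $b=k-1$, and define
$$
\Phi(r,p)=r\exp[\,b(1-p/r)\,],\qquad \Phi(0,p)=0,
$$
for $r,p\ge0$. This function is convex and homogeneous of degree one, so it is subadditive. Also $\Phi(p,p)=p$. These properties will let us add the terms without any loss that grows with $J$.

**Lemma 2.** *For every $j$, $\ \langle\Phi(r_j/\lambda_j,\,p_j)\rangle\le\langle p_j\rangle$.*

*Proof.* Outcomes with $\nu=0$ contribute nothing to the left-hand side, so the pointwise bounds below are written for $\nu>0$. Let $c_i=\langle Z^{2i}\rangle=(2i-1)!!$.

*Step 1: replacing the true covariance by the extra simulation.* Put $\delta=(2k+1)/(4\nu)$. Under the Gaussian law reweighted by $Z^{2k}$, the mean of $Z^2$ is $2k+1$. Jensen's inequality therefore gives, for $r>0$,
$$
\Big\langle\frac{(Z^2r)^k}{[\,p+Z^2r/(4\nu)\,]^{b}}\Big\rangle_Z\ \ge\ \frac{c_k\,r}{(p/r+\delta)^b}\ \ge\ \frac{c_k\,\Phi(r,p)}{(1+3\delta)^b}.
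$$
The second inequality uses $(\sigma+\delta)e^{1-\sigma}\le1+3\delta$ for $\sigma\ge0$. By Eq. 11,
$$
\langle\Phi(r_j/\lambda_j,p_j)\rangle\le\Big\langle\frac{(1+3\delta)^b}{c_k}\,\Theta(G^{-1/2}\omega)\Big\rangle,
\qquad
\Theta(a)=\frac{\rho(a)^k}{[\,p_j(a)+\rho(a)/(4\nu)\,]^b},\tag{14}
$$
where the integrand is zero if $\rho=0$.

*Step 2: fixing the direction.* The function $\Theta$ is homogeneous of degree two. For a unit vector $a$, put $v=a^TGa$. Eq. 12 gives $\det G\le v\le1$. Using Eq. A5 and $\ell\le2L+3$,
$$
\langle\Theta(G^{-1/2}\omega)\rangle_\omega\le\langle\Theta(a)\,v^{-L-2}\rangle_a ,\tag{15}
$$
where $a$ is uniform on the unit sphere and independent of $u$. Since $G\preceq I$ and $p_j(\cdot)$ is a non-negative quadratic form, we also have $\langle p_j\rangle_\omega\ge\langle p_j(a)\rangle_a$. It is thus enough to prove, for fixed $X$ and $a$, that
$$
\mathcal I\equiv\Big\langle\frac{(1+3\delta)^b}{c_k}\,\Theta(a)\,v^{-L-2}\Big\rangle_u\le\langle p_j(a)\rangle_u .\tag{16}
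$$
Put $y=Ya$, so that $|y|\le1$, and put $\bar\nu=m-q$. If $y=0$ or $\bar\nu\le0$, then $\mathcal I=0$ by Lemma 1. We assume that neither holds.

*Step 3: a pointwise bound.* Let $\hat y=y/|y|$, $u_1=\hat y^Tu$ and $t=u_1^2$, and define
$$
\beta_0=\min_{\tau\in\mathbb R}\,(u-\tau\hat y)^T(B-yy^T)(u-\tau\hat y)\ \ge0,
\qquad
A=\beta-u_1\,\hat y^TBu .
$$
Taking $\tau=0$ gives $\beta_0\le\beta-|y|^2t=\beta v$, and hence
$$
(\beta v)^{-1}\le\beta_0^{-1},\qquad v^{-1}=1+\frac{|y|^2t}{\beta v}\le1+\frac t{\beta_0}.\tag{17}
$$
Taking $\tau=u_1/2$ gives $\beta_0\le A+t/4$. By the Cauchy–Schwarz inequality,
$$
\beta_0^2\le\Big(A^2+\frac{\nu t}{4n}\Big)\Big(1+\frac{nt}{4\nu}\Big).
$$
Eq. 12 gives $\rho(a)=\nu^2|y|^2t/(n\beta^2)$. Keeping only the component along $\hat y$, it also gives $p_j(a)\ge|y|^2A^2/\beta^2$. Therefore
$$
p_j(a)+\frac{\rho(a)}{4\nu}\ \ge\ \frac{|y|^2\beta_0^2}{\beta^2}\Big(1+\frac{nt}{4\nu}\Big)^{-1}.
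$$
Combining this with Eq. 17, the integrand of $\mathcal I$ is at most
$$
\frac{|y|^2}{c_k}\,\nu^2\Big(\nu+\frac{6k+3}{4}\Big)^b\Big(\nu+\frac{nt}{4}\Big)^b\Big(\frac{t}{n\beta_0^2}\Big)^k\Big(1+\frac t{\beta_0}\Big)^L .\tag{18}
$$
This increases with $\nu$. By Eq. 13 we may replace $\nu$ with $\bar\nu$, which does not depend on $u$.

*Step 4: averaging over $u$.* Expand the two binomials that contain $t$. Each term is a positive multiple of $t^i\beta_0^{-i'}$, with $k\le i<i'\le2k+L$. Put
$$
m_1=m-2-4k-2L>0,\qquad \kappa=4k+2L-3 .
$$
Then $c_i\le c_k\kappa^{i-k}$. Applying Eq. A2 to $B-yy^T$, whose trace is at least $m-1$, gives
$$
\langle t^i\beta_0^{-i'}\rangle_u\le c_k\,\kappa^{i-k}\,n^{i'-i}\,m_1^{-i'} .
$$
Summing the binomials again,
$$
\mathcal I\le|y|^2\,\bar\nu^2\Big(\bar\nu+\frac{6k+3}{4}\Big)^b\Big(\bar\nu+\frac\kappa4\Big)^b\,m_1^{-2k}\Big(1+\frac{\kappa}{m_1}\Big)^L .
$$
The two quantities raised to the power $b$ have arithmetic mean $\tilde\nu=\bar\nu+(5k+L)/4$. Our choice of $q$, together with $k\ge3$, gives $\tilde\nu\le m_1-3L$. Also $\kappa\le6k$ and $\bar\nu/\tilde\nu\le1-1/m$. Hence
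$$
\mathcal I\le|y|^2\Big(1-\frac1m\Big)^2\Big(1-\frac{3L}{m_1}\Big)^{2k}\Big(1+\frac{6k}{m_1}\Big)^L\le|y|^2\Big(1-\frac1m\Big)^2 .
$$
On the other hand, Jensen's inequality and Eq. A3 give
$$
\langle p_j(a)\rangle_u\ge|y|^2\langle A/\beta\rangle_u^2\ge|y|^2(1-1/m)^2 .
$$
This proves Eq. 16. ∎

### 3.4 A lower bound for each simulated term

Let $\varepsilon_j=\min(1,\,3q/\nu_j)$.

**Lemma 3.** *For every $j$, $\ \langle r_j/\lambda_j\rangle\ge\langle(1-\varepsilon_j)\,p_j\rangle$.*

*Proof.* By Eq. 11, the left-hand side equals $\langle\rho(G^{-1/2}\omega)\rangle$. Condition on $X$. If $m\le4q$, then $\varepsilon_j=1$ and there is nothing to prove. Otherwise $m-1-q\le\nu\le m-q$. Put $H={\rm Tr}(Y^TY)/\ell$. Using $G\preceq I$, Eq. 12 and Eq. A4,
$$
\langle\rho(G^{-1/2}\omega)\rangle_{u,\omega}\ge\frac{(m-1-q)^2}{n\ell}\Big\langle\frac{|\zeta|^2}{\beta^2}\Big\rangle_u\ge H\Big(1-\frac{q+3}{m+2}\Big)^2 .\tag{19}
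$$

Now let $Q=s\,w^TS_jw$, so that $Q\preceq G\preceq I$, and let $\beta'=u^T(B-YY^T)u$. Then $G^{-1}=I+\zeta\zeta^T/\beta'$. From Eq. 12 and $|Bu|^2\le\beta$,
$$
\ell\,\langle p_j\rangle_\omega={\rm Tr}(G^{-1}Q)\le{\rm Tr}(Y^TY)-\frac{2\,u^TBYY^Tu}{\beta}+\frac{2|\zeta|^2}{\beta'} .
$$
The middle term has non-positive mean, by Eq. A3. For the last term we apply Eq. A2, with $i=i'=1$, to each column of $Y$ and the matrix $B-YY^T$, whose trace is at least $m-\ell$. Since $\ell+3\le q$, we obtain
$$
\langle p_j\rangle_{u,\omega}\le H\Big(1+\frac2{m-q}\Big).\tag{20}
$$
The coefficient of $H$ in Eq. 19, divided by that in Eq. 20, is at least $1-(2q+8)/(m-q)$. This is at least $1-\varepsilon_j$ for every $u$. ∎

## 4 Frequentist coverage

We now add the terms. Put
$$
r=p_0+\sum_jr_j/\lambda_j,\qquad \varphi(r)=\Phi(r,1).
$$
Subadditivity, Eq. 10 and Lemma 2 give the first inequality below, and Lemma 3 gives the second:
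$$
\langle\varphi(r)\rangle\le1,\qquad \langle r\rangle\ge1-\varepsilon,\qquad\text{where }\ \varepsilon=\big\langle\max_j\varepsilon_j\big\rangle .\tag{21}
$$

**Theorem 1 (guaranteed coverage).** *Consider Gaussian data with a linear model and a covariance satisfying Eq. 1. Let the $S_j$ be independent Wishart estimates, let the $s_j$ be fixed in advance, and suppose that $C$ is almost surely invertible. Then, for all true values of ${\boldsymbol\theta}$ and of the covariances, every $M$ with $\ell\le2L+3$, and every $0<T\le2k-2$,*
$$
\Pr\big(\Delta\chi^2\le\Lambda_+T\big)\ \ge\ \Pr\big(\chi^2_\ell\le T\big).
$$
*That is, these credible regions of the Gaussian posterior calculated with covariance $\Lambda_+C$ have at least their nominal coverage. If $\Lambda_+=\infty$, the region is the whole space.*

*Proof.* If $\Lambda_+<\infty$, Eq. 10 gives $\omega^TR\,\omega\le\Lambda_+r$. By Eq. 9, the probability of missing the truth is then at most $\langle\alpha(r)\rangle$, where $\alpha(r)=\Pr(r\chi^2_\ell>T)$ for fixed $r$. Both $\alpha$ and $\varphi$ are continuous and increasing on $[0,\infty)$, and
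$$
\frac{\alpha'(r)}{\varphi'(r)}\ \propto\ \frac{r^{-\ell/2}}{r+b}\,\exp\Big(\frac{b-T/2}{r}\Big).
$$
This ratio decreases with $r$, because $T\le2b$. So $\alpha$ is an increasing concave function of $\varphi$. Jensen's inequality and $\langle\varphi(r)\rangle\le1=\varphi(1)$ give $\langle\alpha(r)\rangle\le\alpha(1)$. ∎

The next result shows that the correction has the right size.

**Theorem 2 (matching).** *Suppose in addition that Eq. 1 is an equality. For every $T>0$ there is a constant $\Gamma$, depending only on $k$, $\ell$ and $T$, such that*
$$
\Pr\big(\Delta\chi^2\le\Lambda_-T\big)\ \le\ \Pr\big(\chi^2_\ell\le T\big)+\Gamma\varepsilon .
$$
*Consider also any sequence of such problems with $k,L,\ell$ fixed, in which $\min_j\nu_j\to\infty$ and $\max_j|\lambda_j-1|\to0$ in probability. Then $R\to I$ in probability, and $\Delta\chi^2$ converges in distribution to $\chi^2_\ell$. No further restriction on $J$, $n_d$ or $n_\theta$ is needed.*

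*Proof.* Now $\Lambda_-r\le\omega^TR\,\omega$, so $\Pr(\Delta\chi^2>\Lambda_-T)\ge\langle\alpha(r)\rangle$. Let
$$
g(r)=\varphi(r)-1-k(r-1).
$$
This function is positive except at $r=1$, where $g'=0$ and $g''=b^2$. Also $g(r)/r\to e^b-k>0$ as $r\to\infty$. Since $\alpha$ is bounded, and smooth near $r=1$, there is a constant $\Gamma'$ such that
$$
\alpha(r)\ge\alpha(1)+\alpha'(1)(r-1)-\Gamma'g(r)\qquad\text{for all }r\ge0 .
$$
Eq. 21 gives $\langle g(r)\rangle\le k\varepsilon$. The first claim follows with $\Gamma=\alpha'(1)+k\Gamma'$.

Along the sequence $\varepsilon\to0$, so $r\to1$ in probability. Since $\Lambda_\pm\to1$, also $\omega^TR\,\omega\to1$. By compactness there is a $c>0$, depending only on $\ell$, such that $\Pr_\omega(|\omega^TD\omega|\ge c\|D\|)\ge c$ for every symmetric matrix $D$. Taking $D=R-I$ shows that $R\to I$, and Eq. 9 gives the limiting distribution. ∎

## 5 Applications to linear models

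### 5.1 A correction that survives combination

Let $D_j$ be a known upper bound on the rank of $\Sigma_j$, such as the length of data vector $j$. If $n_j>D_j+q$, choose
$$
s_j=\Big(\frac{n_j}{n_j-D_j-q}\Big)^2 .\tag{22}
$$
Eq. 6 then gives $\Lambda_+=1$ in every trial. An experiment can therefore release the single matrix $s_jS_j$. Theorem 1 applies, with no further correction, to any linear model later fitted to it, with any Gaussian priors and any other independent data sets released in the same way. This includes parameter differences used to measure tension between experiments.

Suppose that data set $j$ occupies its own block, of size $D_j$ and with no analytic term, and contributes $F_j$ to $F$. Then Eq. 5 becomes
$$
d_j=D_j-{\rm Tr}(F^{-1}F_j).
$$
So the parameters to be counted are those constrained by that data set. For one data set and flat priors, $d=n_d-n_\theta$, and our factor agrees to leading order with the Gaussian correction of P22 when $n_\theta\ll n-n_d$.

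Counting parameters that are fixed by their priors gives errors that are too small. Take $n=650$, $n_d=450$ and $n_\theta=30$, with all but one parameter fixed in this way. To leading order, using $n_\theta=30$ in the P22 factor leaves
$$
\lambda\simeq\frac{n\,(n-n_d+n_\theta)}{(n-n_\theta)(n-n_d)}\simeq1.2 .
$$

### 5.2 Fitting a mean

A simple example shows why an offset and a limit on $T$ are needed. Fit a common mean to $J$ independent measurements of unit variance, each with a variance estimate having $n>4$ degrees of freedom. Take $s_j=1$.

As $J\to\infty$, the law of large numbers gives $R=\sum_jS_j^{-2}/\sum_jS_j^{-1}\to n/(n-4)$. This exceeds $(1-d_j/n)^{-2}$, since $d_j\le1$, so Theorem 1 fails with $q=0$. For $J=1$, $\Delta\chi^2$ is the square of a Student variable. No fixed rescaling of a Gaussian posterior can then be conservative at all significance levels.

### 5.3 Fewer simulations than data points

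Let $\bar G$ and $\bar P$ be calculated from the mean matrix $\bar C=C_0+\sum_js_j\Sigma_j$. Then
$$
\langle G\rangle\preceq\bar G,\qquad \Big\langle\sum_jd_j\Big\rangle\le{\rm Tr}\big[\bar P(\bar C-C_0)\big].\tag{23}
$$
For the first inequality, the Gauss–Markov theorem gives $G\preceq w_0^TCw_0$ whenever $E^Tw_0=M^T$. We take $w_0$ to be the weights for $\bar C$ and average. For the second, convexity of the matrix inverse in Eq. 4 gives $\langle P\rangle\succeq\bar P$, and we apply Eq. 6.

Suppose that part of the covariance, such as the instrumental noise, is known exactly, and that only the remainder is simulated. Let $G_\Sigma$ and $P_\Sigma$ be calculated from the true covariance, and put $d_*={\rm Tr}[P_\Sigma(\Sigma-C_0)]$. If $C_0$ is invertible, then $d_*\le\sum_i\gamma_i/(1+\gamma_i)$, where the $\gamma_i$ are the eigenvalues of $C_0^{-1}(\Sigma-C_0)$. Each mode is counted only by the fraction of its variance that has to be simulated.

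**Corollary 1.** *In the setting of Theorem 1, let Eq. 1 be an equality, take $s_j=1$, and keep $k,L,\ell$ fixed. If $\min_jn_j/(1+d_*)\to\infty$, then $\Lambda_+\to1$ and $G_\Sigma^{-1/2}GG_\Sigma^{-1/2}\to I$ in probability, and the coverage tends to its nominal value. This holds however large $n_d$ is.*

*Proof.* Here $\bar C=\Sigma$. Eq. 23 and Markov's inequality give $\max_jd_j/n_j\to0$ in probability, so $\Lambda_+\to1$ and Theorem 2 applies. Choose coordinates in which $G_\Sigma=I$. The Gauss–Markov theorem gives $I\preceq w^T\Sigma w\preceq\|R\|\,G$, where $\|R\|\to1$. Together with $\langle{\rm Tr}\,G\rangle\le\ell$, this forces $G\to I$. ∎

Because Eq. 1 is an inequality, $C_0$ may also be a regulariser. Suppose that the whole of a positive definite $\Sigma$ is simulated, with $n\ge n_\theta$. Let $C_{\rm th}$ be any positive definite theoretical covariance, with associated matrices $F_{\rm th}$, $w_{\rm th}$ and $P_{\rm th}$. For a fixed $\tau>0$, take
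$$
C_0=\tau\big(C_{\rm th}-EF_{\rm th}^{-1}E^T\big)\succeq0 .
$$
Theorem 1 applies however inaccurate $C_{\rm th}$ is. Since $C_0w_{\rm th}=0$ and $P\preceq P_{\rm th}/\tau$, we have
$$
\langle G\rangle\preceq s\,w_{\rm th}^T\Sigma\,w_{\rm th},\qquad \langle d\rangle\le(s/\tau)\,{\rm Tr}(P_{\rm th}\Sigma).
$$
Strong regularisation with a good theoretical covariance thus removes the Dodelson–Schneider penalty. A poor theoretical covariance can widen the contours, but it cannot make them undercover.

## 6 Non-linear models

Credible regions for a non-linear model can undercover even when the covariance is known. Theorem 1 nevertheless gives confidence regions, if we linearise about each trial value as in Halperin (1963) and Hartley (1964).

Let the mean be ${\boldsymbol\mu}({\boldsymbol\vartheta})+E_1({\boldsymbol\vartheta}){\boldsymbol\eta}$, with $\ell$ non-linear parameters ${\boldsymbol\vartheta}$ and any number of linear nuisance parameters ${\boldsymbol\eta}$. At each ${\boldsymbol\vartheta}$, fit ${\boldsymbol x}_0-{\boldsymbol\mu}({\boldsymbol\vartheta})$ using $E=[\,\partial{\boldsymbol\mu}/\partial{\boldsymbol\vartheta},\ E_1\,]$, which we assume has full column rank. Let $\hat{\boldsymbol\psi}$ contain the first $\ell$ coefficients, and calculate $G$ and $\Lambda_+$ for this fit.

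**Corollary 2.** *Under the remaining assumptions of Theorem 1, the set of ${\boldsymbol\vartheta}$ for which $\hat{\boldsymbol\psi}^TG^{-1}\hat{\boldsymbol\psi}\le\Lambda_+T$ contains the truth with probability at least $\Pr(\chi^2_\ell\le T)$.*

*Proof.* At the true ${\boldsymbol\vartheta}$, the linear model holds exactly with ${\boldsymbol\psi}={\boldsymbol0}$. Apply Theorem 1. ∎

## 7 Summary

For Gaussian data, a linear model and independently simulated covariance terms, the procedure is as follows.

1. Choose the offset $q$. In up to three dimensions, $q=24$ covers all contours with $\Delta\chi^2\le6$, including 95 per cent contours in two dimensions. The value $q=84$ covers $5\sigma$ intervals.
2. Fix the $s_j$ before examining the simulations. Eq. 22 needs no forecast. When $d_j$ is expected to be much smaller than $D_j$, replace $D_j$ there by a forecast of $d_j$.
3. Fit with $C=C_0+\sum_js_jS_j$, and calculate $d_j=s_j{\rm Tr}(PS_j)$.
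4. Multiply the posterior covariance by
$$
\Lambda_+=\max\Big\{1,\ \max_j\frac{n_j^2}{s_j\,(n_j-d_j-q)^2}\Big\}.
$$

If some $n_j\le d_j+q$, the method gives no constraint. A poor forecast in step 2 costs precision but does not affect the guarantee.

## 8 Conclusions

P22 asked how a posterior built from simulated covariances can be made to have frequentist coverage. For the Gaussian form of the posterior and linear models, we have answered this with a finite-sample inequality that survives the combination of data sets, analytic terms, Gaussian priors and regularisation. The number of simulations required is controlled by the effective number of data points, which can be much smaller than the length of the data vector.

We have not optimised the offset. With $n=1000$ and $d=100$, taking $q=24$ widens the errors by 3 per cent beyond the leading correction. With $n=650$ and $d=450$, the extra widening is 14 per cent.

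Our posterior uses rescaled covariance estimates and is not obtained by marginalising over a prior on $\Sigma$. The corresponding theorem for products of $t$-distribution likelihoods is not proved here. Nor does the proof cover non-Gaussian simulations, parameter-dependent covariances, or separate terms estimated from the same random realisations.

## References

Craven P., Wahba G., 1979, Numer. Math., 31, 377

Dodelson S., Schneider M. D., 2013, Phys. Rev. D, 88, 063537

Fairweather W. R., 1972, Appl. Stat., 21, 229

Golub G. H., Heath M., Wahba G., 1979, Technometrics, 21, 215

Graybill F. A., Deal R. B., 1959, Biometrics, 15, 543

Hall A., Taylor A., 2019, MNRAS, 483, 189

Halperin M., 1963, J. R. Stat. Soc. B, 25, 330

Hartlap J., Simon P., Schneider P., 2007, A&A, 464, 399

Hartley H. O., 1964, Biometrika, 51, 347

Heavens A., Whiteway L., Sellentin E., 2026, arXiv:2604.19463

Hoff P., 2021, arXiv:2105.14045

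Kenward M. G., Roger J. H., 1997, Biometrics, 53, 983

Mattera R., 2026, arXiv:2606.18446

Meier P., 1953, Biometrics, 9, 59

Patil P., Wei Y., Rinaldo A., Tibshirani R., 2021, Proc. Mach. Learn. Res., 130, 3178

Percival W. J. et al., 2014, MNRAS, 439, 2531

Percival W. J., Friedrich O., Sellentin E., Heavens A., 2022, MNRAS, 510, 3207 (P22)

Rao C. R., 1967, Proc. Fifth Berkeley Symp. Math. Stat. Probab., 1, 355

Sellentin E., Heavens A. F., 2016, MNRAS, 456, L132

Taraldsen G., 2026, arXiv:2611.06987

## Appendix A: Averages over the sphere

Let $z$ be a standard Gaussian vector in $\mathbb R^{n+1}$, so that $u=z/|z|$ is uniform and independent of $|z|$. Let $\hat y$ be a fixed unit vector, and let $B$ be any fixed non-zero matrix with $0\preceq B\preceq I$. Its eigenvalues $b_l$ satisfy $1+2\sigma b_l\ge(1+2\sigma)^{b_l}$ for $\sigma\ge0$. Hence
$$
\langle e^{-\sigma z^TBz}\rangle=\prod_l(1+2\sigma b_l)^{-1/2}\le(1+2\sigma)^{-{\rm Tr}B/2}.\tag{A1}
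$$

**Inverse moments.** Put $\beta_0=\min_\tau(u-\tau\hat y)^TB(u-\tau\hat y)$, so that $\beta_0\le u^TBu$. For integers $0\le i\le i'$ with ${\rm Tr}\,B>2i'+1$,
$$
\big\langle(\hat y^Tu)^{2i}\beta_0^{-i'}\big\rangle\le c_i\,n^{i'-i}\,({\rm Tr}\,B-1-2i')^{-i'}.\tag{A2}
$$
To see this, write $\beta_0=u^TB_0u$, where $B_0=B-B\hat y\hat y^TB/(\hat y^TB\hat y)$, or $B_0=B$ if $B\hat y=0$. Then $0\preceq B_0\preceq I$, $B_0\hat y=0$ and ${\rm Tr}\,B_0\ge{\rm Tr}\,B-1$. In particular $\hat y^Tz$ and $z^TB_0z$ are independent, so the left-hand side of Eq. A2 equals
$$
c_i\,\langle(z^TB_0z)^{-i'}\rangle\,\big/\,\langle|z|^{-2(i'-i)}\rangle .
$$
The denominator is $\prod_{l=1}^{i'-i}(n+1-2l)^{-1}\ge n^{i-i'}$. Integrating Eq. A1 for $B_0$ against $\sigma^{i'-1}/(i'-1)!$ bounds the remaining average by $\prod_{l=1}^{i'}({\rm Tr}\,B_0-2l)^{-1}$.

**A ratio of quadratic forms.** We have
$$
0\preceq\Big\langle\frac{Buu^T}{u^TBu}\Big\rangle\preceq\frac{I}{{\rm Tr}\,B}.\tag{A3}
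$$
By sign symmetry, the average is diagonal in an eigenbasis of $B$. Its $i$th entry is
$$
\int_0^\infty\frac{b_i}{1+2\sigma b_i}\prod_l(1+2\sigma b_l)^{-1/2}\,d\sigma\le\int_0^\infty(1+2\sigma)^{-1-{\rm Tr}B/2}\,d\sigma=\frac1{{\rm Tr}\,B}.
$$

**A lower bound.** With $t=(\hat y^Tu)^2$, we have $\langle t\rangle=1/(n+1)$ and
$$
\langle t\,u^TBu\rangle=\frac{{\rm Tr}\,B+2\hat y^TB\hat y}{(n+1)(n+3)}.
$$
Jensen's inequality under the law reweighted by $t$ gives
$$
\Big\langle\frac{t}{(u^TBu)^2}\Big\rangle\ge\frac{\langle t\rangle^3}{\langle t\,u^TBu\rangle^2}\ge\frac{n}{({\rm Tr}\,B+2)^2}.\tag{A4}
$$

**Change of direction.** Let $\Theta\ge0$ be homogeneous of degree two on $\mathbb R^\ell$, and let $G$ be positive definite. For uniform unit vectors $\omega$ and $a$,
$$
\langle\Theta(G^{-1/2}\omega)\rangle_\omega=(\det G)^{1/2}\big\langle\Theta(a)\,(a^TGa)^{-\ell/2-1}\big\rangle_a .\tag{A5}
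$$
Each side is $1/\ell$ times the mean of $\Theta$ under a centred Gaussian with covariance $G^{-1}$. The left-hand side evaluates this mean in polar coordinates after whitening, and the right-hand side evaluates it without whitening.
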